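\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CVaR}{\operatorname{CVaR}}

\begin{document}

\title{A Short Proof of the Scalable Upper Bound\\ for a CVaR-LQ Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chapman and Lessard used a Riccati-like recursion to bound the value
iteration for a distributionally robust Conditional Value-at-Risk (CVaR)
problem. Their setting is a fully observed linear system on a discrete,
finite horizon, with positive definite quadratic costs and a known bound on
the second moments of the noise. We prove their theorem by expanding three
squares, without duality or linear matrix inequalities. In the same setting,
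we verify the measurability conjecture that their theorem assumes, and we
show that an explicit linear feedback satisfies the CVaR bound that they
proposed.
\end{abstract}

\begin{IEEEkeywords}
Stochastic optimal control, Conditional Value-at-Risk, Riccati recursions
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ controller} with a small expected cost may still perform
poorly on a fraction of its trajectories. Linear-quadratic (LQ) theory has
two classical remedies. One treats the disturbance as an opponent in a
zero-sum game \cite{basar}, and the other penalizes the cost exponentially
\cite{jacobson,whittle}. Each leads to a Riccati recursion and a linear
feedback, as long as a tuning parameter stays in an admissible range.

The \emph{Conditional Value-at-Risk} (CVaR) measures the poor trajectories
directly, by averaging the cost over the worst fraction $\alpha$ of outcomes
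\cite{ru}. The price is that dynamic programming needs an extra state
\cite{bauerle}, and the value functions are no longer quadratic. Related LQ
problems have been studied for the worst-case CVaR of stationary, one-step,
and infinite-horizon costs \cite{kishida}, and for nested risk measures
\cite{sopasakis}.

Chapman and Lessard \cite{cl} considered the CVaR of a finite-horizon total
cost with positive definite weights, where the disturbances are independent,
have zero mean, and have covariance at most $\Sigma$. Their main result
\cite[Th.~3]{cl} bounds the functions $V_t(x,s)$ of a minimax value
iteration by $a_t+\max(x^TP_tx-s,0)$, where $a_t$ and $P_t$ come from a
Riccati-like recursion. Their proof dualizes a moment problem, rewrites the
dual constraint as a linear matrix inequality (LMI), eliminates the control
with the projection lemma of \cite{gahinet}, takes a Schur complement, and
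restricts the dual variable. We know of no other proof. The result assumes
that the $V_t$ are Borel measurable and nonnegative, which is left as
\cite[Conj.~1]{cl}.

Here, we replace these steps with one identity (Lemma~\ref{lem:id}). In
suitable coordinates, the next state and the disturbance contribute the same
cross term, so the identity can be read off from three expanded squares.
Integrating it proves the bound (Theorem~\ref{thm:main}). The identity is a
form of the classical completion of squares for LQ games \cite{basar}. Our
contribution is to observe that nothing more is needed, and to arrange the
calculation so that it requires neither an optimization nor the matrix
inversion lemma. Two further results follow under the assumptions of
\cite{cl}. The conjecture is true, so the bound needs no measurability
hypothesis (Theorem~\ref{thm:reg}). Also, a linear feedback has CVaR at most
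$x^TP_0x+a_0/\alpha$ from the initial state $x$ (Theorem~\ref{thm:cvar}),
which is the bound set as a goal in \cite[Sec.~III]{cl}. None of our proofs
invokes a result of \cite{cl}.

\section{The CVaR-LQ Problem}\label{sec:problem}
The model and the algorithm in this section are those of \cite{cl}. Their
assumptions are in force unless we say otherwise.

\subsection{Notation}
For symmetric matrices, $M>M'$ ($M\geq M'$) means that $M-M'$ is positive
definite (semidefinite). We write $\|z\|_M^2:=z^TMz$ and $r^+:=\max(r,0)$.
Random states, controls, and disturbances are in upper case, and their
values are in lower case.

\subsection{System Model}
Fix $N\in\mathbb{N}$, $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and
matrices $Q,R,Q_f,\Sigma>0$ of compatible sizes. Define
\[
f(x,u,w):=Ax+Bu+w,\quad c(x,u):=\|x\|_Q^2+\|u\|_R^2 .
\]
The state is fully observed, starts at $X_0=x\in\R^n$, and obeys
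$X_{t+1}=f(X_t,U_t,W_t)$ for $t=0,\dots,N-1$. The total cost is
\[
Z:=\|X_N\|_{Q_f}^2+\sum_{t=0}^{N-1}c(X_t,U_t).
\]

\begin{definition}[Disturbance Laws]
$\mathcal{P}_W$ consists of the Borel probability measures $\nu$ on $\R^n$
with $\int w\,\nu(\mathrm{d}w)=0$ and
$\int ww^T\nu(\mathrm{d}w)\leq\Sigma$. Under a strategy
$\gamma=(\nu_0,\dots,\nu_{N-1})\in\Gamma:=\mathcal{P}_W^N$, the disturbances
are independent and $W_t$ has law $\nu_t$.
\end{definition}

\subsection{Risk-Averse Control Problem}
An extra state records the remaining budget: $S_0=s\in\R$ and
$S_{t+1}=S_t-c(X_t,U_t)$. A policy $\pi\in\Pi$ draws each $U_t$ from a Borel
stochastic kernel given $(X_t,S_t)$. Let $E_{x,s}^{\pi,\gamma}$ be the
resulting expectation. For $\alpha\in(0,1]$, set
\begin{equation}\label{eq:cvar}
\CVaR_{\alpha,x}^{\pi,\gamma}(Z):=\inf_{s\in\R}
\Big(s+\tfrac1\alpha E_{x,s}^{\pi,\gamma}\big((Z-s)^+\big)\Big)
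\end{equation}
if $E_{x,s}^{\pi,\gamma}(Z)$ is finite for every $s$, and set it to
$+\infty$ otherwise. When $\pi$ ignores $S_t$, the law of $Z$ does not
depend on $s$, and \eqref{eq:cvar} is the usual
$\CVaR_\alpha(Z):=\inf_s\big(s+\frac1\alpha E((Z-s)^+)\big)$. The optimal
value is
\[
J_\alpha^*(x):=\inf_{\pi\in\Pi}\sup_{\gamma\in\Gamma}
\CVaR_{\alpha,x}^{\pi,\gamma}(Z).
\]

\begin{algorithm}[Value Iteration]\label{alg}
On $\R^n\times\R$, let $V_N(x,s):=(\|x\|_{Q_f}^2-s)^+$. For
$t=N-1,\dots,0$, let $V_t(x,s):=\inf_{u\in\R^m}\psi_t(x,s,u)$, where
\[
\psi_t(x,s,u):=\sup_{\nu\in\mathcal{P}_W}\int
V_{t+1}\big(f(x,u,w),s-c(x,u)\big)\,\nu(\mathrm{d}w).
\]
\end{algorithm}

\section{A Short Proof of the Upper Bound}\label{sec:proof}
Fix any $n\times n$ matrix $L>0$. Starting from $P_N:=Q_f$ and $a_N:=0$,
define for $t=N-1,\dots,0$
\begin{equation}\label{eq:rec}
\begin{aligned}
M_t&:=P_{t+1}+L,\\
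D_t&:=P_{t+1}^{-1}+BR^{-1}B^T-M_t^{-1},\\
P_t&:=A^TD_t^{-1}A+Q,\\
a_t&:=a_{t+1}+\tr(\Sigma M_t).
\end{aligned}
\end{equation}
This is the recursion of \cite[Th.~3]{cl}. It is well defined: if
$P_{t+1}>0$, then $M_t>P_{t+1}$ gives $M_t^{-1}<P_{t+1}^{-1}$, so $D_t>0$
and $P_t\geq Q>0$. We also define
\[
\hat V_t(x,s):=a_t+(\|x\|_{P_t}^2-s)^+,\quad
K_t:=-R^{-1}B^TD_t^{-1}A .
\]

\begin{theorem}[Chapman--Lessard Bound]\label{thm:main}
Let $t\in\{0,\dots,N\}$, and suppose that $V_{t+1},\dots,V_N$ are Borel
measurable and nonnegative. Then $V_t\leq\hat V_t$ on $\R^n\times\R$.
\end{theorem}

The hypothesis is the one made in \cite{cl} so that the integrals in
Algorithm~\ref{alg} exist. Section~\ref{sec:reg} shows that it always holds.
The proof needs one supporting result.

\begin{lemma}[One-Step Identity]\label{lem:id}
Let $0\leq t<N$ and $x,w\in\R^n$. Put $u:=K_tx$, $\lambda:=D_t^{-1}Ax$, and
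$e:=w-M_t^{-1}\lambda$. Then
\begin{equation}\label{eq:id}
c(x,u)+\|f(x,u,w)\|_{P_{t+1}}^2=\|x\|_{P_t}^2+\|w\|_{M_t}^2-\|e\|_L^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $P:=P_{t+1}$. Since $Ax=D_t\lambda$ and $u=-R^{-1}B^T\lambda$, we have
$Ax+Bu=(P^{-1}-M_t^{-1})\lambda$. Thus $f(x,u,w)=P^{-1}\lambda+e$, while
$w=M_t^{-1}\lambda+e$. Expand:
\begin{align*}
c(x,u)&=\lambda^TBR^{-1}B^T\lambda+\|x\|_Q^2,\\
\|f(x,u,w)\|_P^2&=\lambda^TP^{-1}\lambda+2\lambda^Te+\|e\|_P^2,\\
\|w\|_{M_t}^2&=\lambda^TM_t^{-1}\lambda+2\lambda^Te+\|e\|_{M_t}^2 .
\end{align*}
Add the first two lines and subtract the third. The cross terms cancel,
leaving $\lambda^TD_t\lambda+\|x\|_Q^2-\|e\|_L^2$, which equals
$\|x\|_{P_t}^2-\|e\|_L^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We use backward induction, starting from $V_N=\hat V_N$. Assume that
$V_{t+1}\leq\hat V_{t+1}$, fix $(x,s)$, and take $u=K_tx$. By \eqref{eq:id}
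and the inequality $(r+b)^+\leq r^++b$ for $b\geq0$, every $w\in\R^n$
satisfies
\begin{align*}
&V_{t+1}\big(f(x,u,w),s-c(x,u)\big)\\
&\qquad\leq a_{t+1}+\big(c(x,u)+\|f(x,u,w)\|_{P_{t+1}}^2-s\big)^+\\
&\qquad\leq a_{t+1}+\big(\|x\|_{P_t}^2-s\big)^++\|w\|_{M_t}^2 .
\end{align*}
For every $\nu\in\mathcal{P}_W$, the last term integrates to
$\tr\big(M_t\int ww^T\nu(\mathrm{d}w)\big)\leq\tr(\Sigma M_t)$. Hence
$V_t(x,s)\leq\psi_t(x,s,u)\leq\hat V_t(x,s)$.
\end{IEEEproof}

This completes the proof of \cite[Th.~3]{cl}. The next two sections go
beyond that statement.

\section{Regularity of the Value Functions}\label{sec:reg}
We now prove \cite[Conj.~1]{cl}. Chapman and Lessard suggested using
convexity for this purpose, and they gave the convexity argument for
finitely many disturbance values \cite[Lem.~2]{cl}. See also \cite{glauner}
for a similar use of convexity in robust LQ problems. For general
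disturbances one also needs finiteness, which Theorem~\ref{thm:main}
supplies one step at a time.

\begin{theorem}[Removing the Hypothesis]\label{thm:reg}
For $t=0,\dots,N$, the function $V_t$ is well defined, finite, nonnegative,
convex, continuous, and non-increasing in $s$. In particular,
$V_t\leq\hat V_t$ for every $t$ and every $L>0$.
\end{theorem}

\begin{IEEEproof}
The function $V_N$ has the listed properties. Suppose that
$V_{t+1},\dots,V_N$ have them. These functions are Borel measurable and
nonnegative, so $V_t$ is well defined, and Theorem~\ref{thm:main} gives
$V_t\leq\hat V_t<+\infty$. The set $\mathcal{P}_W$ is nonempty, as it
contains the point mass at $0$. Thus $V_t$ inherits nonnegativity and
monotonicity in $s$ from $V_{t+1}$.

For fixed $w$, the map $f(x,u,w)$ is affine and $s-c(x,u)$ is concave in
$(x,s,u)$. Since $V_{t+1}$ is convex and non-increasing in its last
argument, $V_{t+1}(f(x,u,w),s-c(x,u))$ is convex in $(x,s,u)$. Integrals and
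suprema preserve convexity of $[0,+\infty]$-valued functions, so $\psi_t$ is
convex. For $z,z'\in\R^n\times\R$, $u,u'\in\R^m$, and $\theta\in(0,1)$, it
follows that
\[
V_t\big(\theta z+(1-\theta)z'\big)\leq
\theta\psi_t(z,u)+(1-\theta)\psi_t(z',u').
\]
Taking infima over $u$ and $u'$ shows that $V_t$ is convex. Finally, a
finite convex function on $\R^{n+1}$ is continuous
\cite[Cor.~10.1.1]{rockafellar}.
\end{IEEEproof}

\section{An Upper Bound for the Optimal CVaR}\label{sec:cvar}
Summing \eqref{eq:id} over time bounds the original control problem
directly. No value iteration or measurable selection is involved.

\begin{theorem}[CVaR of a Linear Feedback]\label{thm:cvar}
Let $L>0$, $X_0=x$, and $U_t=K_tX_t$. Let $W_0,\dots,W_{N-1}$ be any random
vectors with $E(W_tW_t^T)\leq\Sigma$; they may be dependent and have nonzero
means. Then $E(Z)$ is finite, and
\begin{equation}\label{eq:final}
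\CVaR_\alpha(Z)\leq\inf_{s\in\R}\Big(s+\tfrac1\alpha\hat V_0(x,s)\Big)
=x^TP_0x+\frac{a_0}{\alpha}
\end{equation}
for every $\alpha\in(0,1]$. In particular,
$J_\alpha^*(x)\leq x^TP_0x+a_0/\alpha$.
\end{theorem}

\begin{IEEEproof}
Apply \eqref{eq:id} at $(X_t,W_t)$, drop the term $-\|e\|_L^2$, and sum over
$t$. The terms $\|X_t\|_{P_t}^2$ telescope, and $P_N=Q_f$, so on every
trajectory
\[
Z\leq\|x\|_{P_0}^2+\sum_{t=0}^{N-1}\|W_t\|_{M_t}^2 .
\]
The sum is nonnegative and has expectation at most $a_0$. Hence $E(Z)$ is
finite and $E((Z-s)^+)\leq\hat V_0(x,s)$ for all $s$, which gives the
inequality in \eqref{eq:final}. For the equality, let $p:=\|x\|_{P_0}^2$ and
note that $s+\frac1\alpha(p-s)^+\geq p$, with equality at $s=p$. The
feedback $U_t=K_tX_t$ belongs to $\Pi$ and ignores $S_t$, and every
$\gamma\in\Gamma$ meets the moment condition. The bound on $J_\alpha^*$
follows.
\end{IEEEproof}

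We close by comparing the argument with earlier methods.

\begin{remark}[Relation to LQ Games]\label{rem:game}
Define
\[
g(u,w):=c(x,u)+\|f(x,u,w)\|_{P_{t+1}}^2-\|w\|_{M_t}^2 .
\]
Lemma~\ref{lem:id} says that $\max_wg(K_tx,w)=\|x\|_{P_t}^2$. Conversely,
if $u=K_tx+v$ and $w=M_t^{-1}\lambda$, then
$f(x,u,w)=P_{t+1}^{-1}\lambda+Bv$. The cross terms $\pm2\lambda^TBv$ cancel
in $g$, which gives
\[
g(K_tx+v,M_t^{-1}\lambda)=\|x\|_{P_t}^2+\|v\|_R^2+\|Bv\|_{P_{t+1}}^2 .
\]
So $\|x\|_{P_t}^2=\min_u\max_wg(u,w)$, and $K_tx$ is the only minimizer. The
resemblance to LQ games noted in \cite[Rem.~5]{cl} is therefore exact:
\eqref{eq:rec} is the Riccati recursion of a soft-constrained game
\cite{basar} with disturbance weight $M_t$, and $\lambda$ is its costate.
The usual concavity condition $M_t>P_{t+1}$ holds by construction, which
explains why every $L>0$ is admissible.
\end{remark}

\begin{remark}[Relation to the LMI Controller]
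The quadratic majorant in our proof of Theorem~\ref{thm:main} is the one
that \cite{cl} reaches through duality. The controller of \cite[Rem.~4]{cl}
solves an LMI for $u$ at each step. Read with a non-strict inequality, that
LMI requires
\[
g(u,w)-s\leq(\|x\|_{P_t}^2-s)^+\quad\text{for all }w\in\R^n .
\]
By Remark~\ref{rem:game}, $u=K_tx$ is always a solution, and it is the only
one when $s\leq\|x\|_{P_t}^2$. Thus the guarantee \eqref{eq:final} needs
neither an online LMI nor the budget state.
\end{remark}

\begin{remark}[Relation to Young's Inequality]
One can also reach \eqref{eq:rec} in two stages. With $P=P_{t+1}$, Young's
inequality gives
$\|y+w\|_P^2\leq\|y\|_{P+PL^{-1}P}^2+\|w\|_{P+L}^2$. One then applies the
standard LQ regulator update to $P+PL^{-1}P$ and uses the matrix inversion
lemma twice. Inequalities of this type are a common source of Riccati-like
bounds; see \cite{patel} for a risk-aware example. The coordinates
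$(\lambda,e)$ in Lemma~\ref{lem:id} merge the two stages and avoid the
matrix identities.
\end{remark}

\section{Concluding Remarks}
The upper bound of Chapman and Lessard follows from one completion of
squares and one integration. In their setting, it holds without a
measurability hypothesis, and the corresponding CVaR guarantee is met by the
linear feedback $U_t=K_tX_t$.

We have not addressed the tightness of the bound, the choice of $L$, or the
infinite horizon. Theorem~\ref{thm:cvar} uses neither independence nor zero
means, and a sharper bound might exploit these properties.

\end{document}
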